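\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Hoeffding-type inequalities of optimal order\\ under local covariance estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelekis and Ramon bound the tail of a sum of dependent $[0,1]$-valued random variables $X_1,\ldots,X_n$ through expectations of products $\prod X_i\prod(1-X_i)$ in which all $n$ variables occur. We give an explicit bound, for every $k\le n$ and every real threshold, that uses only averages of such expectations over sets of $k$ variables. It is optimal up to a constant factor whenever $k=n$ or the averages are known only up to a fixed relative error. We then suppose that every $k$ of the variables satisfy the Pelekis--Ramon condition with parameters $\gamma,\delta$. For each fixed pair $(\gamma,\delta)$ we find the order of the largest possible tail, uniformly in $n$, $k$ and the threshold. The constants are absolute when $(\gamma+\delta)^k\ge2$ and when $\gamma+\delta=1$. The latter case covers $k$-wise independent Bernoulli variables with an arbitrary common mean, at every integer threshold.
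\end{abstract}

\section{Prologue, earlier work and main results}

\subsection{Covariance estimates}

This paper asks how much an estimate on the covariance structure of bounded random variables can say about the tail of their sum. Throughout, $X_1,\ldots,X_n$ take values in $[0,1]$, their sum is $S$, and $[n]=\{1,\ldots,n\}$. For $p\in(0,1)$ we put $q=1-p$, write $B_n$ for a binomial variable with parameters $n$ and $p$, and set $b_n(x)=\PP[B_n=x]$. The model for all that follows is the bound for independent variables \cite{H63}.

\begin{thm}[Hoeffding, 1963]
If the $X_i$ are independent and $\E[S]=np<t<n$, then $\PP[S\ge t]\le e^{-nD(t/n\|p)}$, where $D(\tau\|p)=\tau\ln\frac{\tau}{p}+(1-\tau)\ln\frac{1-\tau}{q}$.
\end{thm}

To describe dependence, set
\[ Z_{A,I}=\prod_{i\in A}X_i\prod_{i\in I\setminus A}(1-X_i),\qquad A\subseteq I\subseteq[n], \]
and for $1\le k\le n$ let $Z^{(k)}$ be a random variable with
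\[ \PP[Z^{(k)}=j]=\binom nk^{-1}\sum_{|I|=k}\ \sum_{A\subseteq I,\,|A|=j}\E[Z_{A,I}],\qquad j=0,\ldots,k. \]
We abbreviate $Z=Z^{(n)}$. The main result of \cite{PR}, Theorem 1.4 there, is the following.

\begin{thm}[Pelekis \& Ramon, 2015]\label{PRone}
If $\E[S]<t<n$, then $\PP[S\ge t]\le\inf_f\E[f(Z)]/f(t)$, where $f$ ranges over the non-negative increasing convex functions.
\end{thm}

Products of fewer variables appear in the next bound \cite{LL}, whose method goes back to Schmidt, Siegel and Srinivasan \cite{SSS}. See \cite{IK,SSV} for other uses of product moments.

\begin{thm}[Linial \& Luria, 2014]\label{LLthm}
If the $X_i$ are Bernoulli and $0<k<t<n$ are integers, then $\PP[S\ge t]\le\binom tk^{-1}\sum_{|A|=k}\E\big[\prod_{i\in A}X_i\big]$.
\end{thm}

Both bounds can be far from the best that the law of $Z^{(k)}$ allows. Our main result replaces them by a bound that comes with a converse. For integers $0\le x\le n$ and $0\le j\le k$ let
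\[ h(x,j)=\binom kj\binom{n-k}{x-j}\Big/\binom nx \]
be the hypergeometric probabilities, and extend $h(\cdot,j)$ linearly between consecutive integers. For $t\in(0,n]$ let $G_t$ consist of $t$ and the integers in $(t,n]$. Given non-negative numbers $w=(w_0,\ldots,w_k)$, define
\[ \Psi(w,t)=\min_{\mathcal P}\ \sum_{C\in\mathcal P}\ \min_{0\le j\le k}\ \frac{w_j}{\min_{x\in C}h(x,j)}. \]
Here $\mathcal P$ ranges over the partitions of $G_t$ into blocks of consecutive points, and a fraction with denominator zero is $+\infty$. There are $O(n^2)$ blocks, so finding $\Psi$ is a small shortest-path computation.

\begin{thm}\label{main}
Let $X_1,\ldots,X_n$ be arbitrary $[0,1]$-valued random variables, let $1\le k\le n$ and $t\in(0,n]$, and put $w_j=\PP[Z^{(k)}=j]$.
\begin{enumerate}
\item[(i)] We have $\PP[S\ge t]\le2\Psi(w,t)$. For Bernoulli variables the factor $2$ may be omitted.
\item[(ii)] For each $\varepsilon\in(0,1]$ there is another family of $n$ variables with values in $[0,1]$ for which $|\PP[Z^{(k)}=j]-w_j|\le\varepsilon w_j$ for all $j$, and $\PP[S\ge t]\ge\varepsilon\Psi(w,t)/16$.
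\item[(iii)] If $k=n$, there is such a family for which $Z$ has exactly the law $w$, and $\PP[S\ge t]\ge\Psi(w,t)/16$.
\end{enumerate}
\end{thm}

A single block with $j=k$ gives Theorem \ref{LLthm}. By (iii), the bound for $k=n$ is at most $32$ times any valid bound in terms of the law of $Z$, including that of Theorem \ref{PRone}. Section \ref{examples} shows that it can be smaller than the latter by a factor of order $n$, and exponentially smaller than the bound of Theorem \ref{LLthm}. It also shows that the constant $2$ is best possible and that (iii) fails for $k<n$.

When $k=n$ and $t$ is an integer, (i) reads $\PP[S\ge t]\le2\PP[Z\ge t]$. This case is a known median argument; see Siegel \cite{Siegel}, Impagliazzo and Kabanets \cite{IK}, and the coupling in \cite[Section 2]{PR}.

\subsection{A local $(\gamma,\delta)$-condition}

Let $\gamma,\delta>0$. We say that $X_1,\ldots,X_n$ satisfy the \emph{$(\gamma,\delta)$-condition of order $k$} if
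\begin{equation}\label{cond}
\E[Z_{A,I}]\le\gamma^{|A|}\delta^{k-|A|}\qquad\text{whenever }A\subseteq I\subseteq[n],\ |I|=k.
\end{equation}
Summing over $A$ shows that $\gamma+\delta\ge1$ is necessary, and we assume it from now on. Put
\[ p=\frac{\gamma}{\gamma+\delta},\qquad L=(\gamma+\delta)^k,\qquad T(t)=\PP[B_n>t], \]
and let $M(t)$ be the supremum of $\PP[S\ge t]$ under \eqref{cond}. In this notation, Theorem 1.5 of \cite{PR} reads as follows.

\begin{thm}[Pelekis \& Ramon, 2015]\label{PRtwo}
If $k=n$, $\gamma<1$, $\delta\le1$ and $n\gamma<t<n$, then $M(t)\le Le^{-nD(t/n\|p)}$.
\end{thm}

For general $k$ the relevant quantity is
\[ a(t)=\min_{0\le j\le k}\frac{b_k(j)}{h(t,j)},\qquad\text{which for integer $t$ equals}\quad\frac{b_n(t)}{\max_{0\le j\le k}b_{n-k}(t-j)}. \]

\begin{thm}\label{local}
For all $1\le k\le n$ and $t\in(0,n]$,
\[ \min\big\{1,\ (L-1)\max\{a(t),T(t)\}\big\}\ \le\ M(t)\ \le\ 2L\big(a(t)+4T(t)\big). \]
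Furthermore, fix $\gamma,\delta$ with $\gamma+\delta>1$, and let $n$, $k$ and the integer $t$ vary so that $k\to\infty$ and $(t-np)\sqrt{n-k}/n\to\infty$. Then
\[ M(t)=(1+o(1))\min\{1,La(t)\}. \]
\end{thm}

Thus $M(t)$ is determined within a factor $32$ whenever $L\ge2$. To compare with earlier bounds, fix $\gamma,\delta$ with $\gamma+\delta>1$ and take integers $t$ with $t/n\to\tau\in(p,1)$. If $k\le(t-np)/q$, then $La(t)=\gamma^k\binom nk/\binom tk$. This is the bound of \cite{SSS,LL}, which is therefore asymptotically exact as $k\to\infty$ whenever it is below $1$. If $k\ge(t-np)/q$ and $n-k\to\infty$, Stirling's formula gives
\[ La(t)\sim\sqrt{\frac{pq\,(n-k)}{\tau(1-\tau)\,n}}\ \ Le^{-nD(t/n\|p)}, \]
so we obtain the exact missing factor in the local version of Theorem \ref{PRtwo}. At $k=n$ the missing factor has order $n^{-1/2}$. The upper estimate in that case also follows from Theorem \ref{PRone} by the method of Bentkus \cite{Bentkus}.

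\subsection{$k$-wise independence}

The lower bound of Theorem \ref{local} vanishes when $\gamma+\delta=1$. In that case \eqref{cond} must hold with equality, and it says that $\E[\prod_{i\in A}X_i]=p^{|A|}$ for $|A|\le k$. Every $k$-wise independent family with common mean $p$ has this property.

Upper bounds under $k$-wise independence are given in \cite{SSS,Skorski} and in \cite[Theorem 1.12]{PR}. Benjamini, Gurel-Gurevich and Peled \cite{BGP} obtain others from Krawtchouk polynomials. The closest lower bounds in the literature concern either $t=n$ or $p=1/2$. For $t=n$ and $k$ up to a constant multiple of $npq$, Peled, Yadin and Yehudayoff \cite{PYY} match the bound of \cite{BGP} up to a factor that grows with $k$. Exact values for $t=n$ and $p$ near $0$ or $1$ appear in \cite{BEKK}. For $p=1/2$, Derksen, Ivanov, Lee and Viola \cite{DILV} extend a result of Bun and Steinke \cite{BS}. Their bound for large thresholds assumes $k\le(n/9)^{1/3}$ and loses a factor exponential in $k$. Our aim is an estimate that is uniform in $p$ and $t$ together.

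Define the Krawtchouk polynomials $K_{n,j}$ and the numbers $\Pi_{n,m}(x)$ by
\[ \sum_{j\ge0}K_{n,j}(x)z^j=(1+qz)^x(1-pz)^{n-x},\qquad \Pi_{n,m}(x)=b_n(x)\sum_{j=0}^m\frac{K_{n,j}(x)^2}{\binom nj(pq)^j}. \]
For an integer $x\in[0,n]$ let
\[ \lambda(x)=\frac{b_n(x)}{\max_{s,u,m}\Pi_{n-s-u,m}(x-s)}, \]
where $s,u,m$ are non-negative integers with $s\le x$, $u\le n-x$ and $s+u+2m\le k$. For an integer $r$ and $0<\theta<1$ put $\lambda(r+\theta)=\min\{\lambda(r),\lambda(r+1)/\theta\}$.

\begin{thm}\label{kwise}
There is an absolute constant $c>0$ such that, if $\gamma+\delta=1$, then for all $p\in(0,1)$, $1\le k\le n$ and $t\in(0,n]$,
\[ c\big(\lambda(t)+T(t)\big)\le M(t)\le2\big(\lambda(t)+T(t)\big). \]
For integer $t$, the lower bound is achieved by $k$-wise independent Bernoulli variables with mean $p$.
\end{thm}

\begin{remark}
Theorems \ref{local} and \ref{kwise} give the order of $M(t)$ for every fixed $(\gamma,\delta)$, uniformly in $n,k,t$. They do not give absolute constants in the range $1<L<2$, where a gap of order $1/(L-1)$ remains. We have not tried to optimise $c$.
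\end{remark}

The next three sections contain the proofs, and the last one contains examples.

\section{Covariance estimates -- Proof of Theorem \ref{main}}

Given $X_1,\ldots,X_n$, toss independent coins with these success probabilities. The number of successes has the law of $Z$, and the number of successes in an independent uniform $k$-set has the law of $Z^{(k)}$. Hence
\begin{equation}\label{sample}
\PP[Z^{(k)}=j]=\E[h(Z,j)].
\end{equation}
We need two classical facts about a sum $Y$ of $n$ independent Bernoulli variables, from \cite{JS} and \cite{H56} respectively.

\begin{thm}[Jogdeo \& Samuels, 1968]\label{median}
If $\E[Y]$ is an integer, it is a median of $Y$. Consequently $\PP[Y\ge r]\ge1/2$ for every integer $r\le\E[Y]$.
\end{thm}

\begin{thm}[Hoeffding, 1956]\label{three}
For any function $f$, the minimum of $\E[f(Y)]$ with $n$ and $\E[Y]$ fixed is attained by success probabilities that take at most one value other than $0$ and $1$.
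\end{thm}

Our first lemma removes the convexity assumption from Theorem \ref{PRone}, at the price of a factor $2$.

\begin{lemma}\label{transfer}
Let $g:[0,n]\to[0,\infty)$ be linear between consecutive integers, with $g\ge1$ on $G_t$. Then $\PP[S\ge t]\le2\E[g(Z)]$.
\end{lemma}

\begin{proof}
After conditioning on the $X_i$, it suffices to show that $\E[g(Y)]\ge1/2$ whenever $\E[Y]\ge t$. For integer $t$ this follows from Theorem \ref{median}. Let $t=r+\theta$ with $r$ an integer and $0<\theta<1$, and write $\pi_i=\PP[Y=i]$.

We claim that $\pi_{r+1}\ge\theta\pi_r$. By Theorem \ref{three} we may assume that $Y$ is an integer $d$ plus a binomial variable with parameters $m$ and $y\in(0,1)$. We may also assume $\pi_r>0$. Then $i=r-d\ge0$ and $my\ge i+\theta$, so
\[ \frac{\pi_{r+1}}{\pi_r}=\frac{m-i}{m-my}\cdot\frac{my}{i+1}\ge\frac{i+\theta}{i+1}\ge\theta. \]
Since $g(r+1)\ge1$ and $g(r)+\theta g(r+1)\ge g(t)\ge1$, the claim gives
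\[ \E[g(Y)]\ge\PP[Y>r]+g(r)\pi_r+(g(r+1)-1)\pi_{r+1}\ge\PP[Y>r]+(1-\theta)\pi_r. \]
The last expression is the probability that $Y$ plus an independent Bernoulli variable of mean $1-\theta$ is at least $r+1$. By Theorem \ref{median}, it is at least $1/2$.
\end{proof}

The converse rests on the inequality
\begin{equation}\label{tp}
h(x,j')h(x',j)\le h(x,j)h(x',j')\qquad(x\le x',\ j\le j').
\end{equation}
For integers $x,x'$ it follows from the log-concavity of $i\mapsto\binom{n-k}{i}$. The difference of the two sides is a determinant, bilinear in its rows, so \eqref{tp} extends to $x,x'$ in different unit intervals. If both lie in $[r,r+1]$, the determinant is $x'-x$ times the one for $r$ and $r+1$.

Call a non-negative measure $\nu$ on $G_t$ a \emph{packing} for $w$ if $\sum_x\nu(x)h(x,j)\le w_j$ for all $j$. The selection of separated points below is in the spirit of the approximation of log-convex functions by power series due to Erd\H{o}s and K\H{o}v\'ari \cite{EK}.

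\begin{lemma}\label{packing}
Every non-negative $w$ has a packing of total mass at least $\Psi(w,t)/16$.
\end{lemma}

\begin{proof}
Since $\Psi$ is monotone in $w$, a limiting argument allows us to assume that all $w_j>0$. Put
\[ a_w(x)=\min_j\frac{w_j}{h(x,j)},\qquad R(x,j)=\frac{a_w(x)h(x,j)}{w_j}\in[0,1], \]
and let $j(x)$ be the largest $j$ with $R(x,j)=1$. The kernel $R$ also satisfies \eqref{tp}. If $x<y$ and $j(x)>j(y)$, then \eqref{tp} forces $R(y,j(x))=1$, a contradiction. So $j(\cdot)$ is non-decreasing. Another application of \eqref{tp} gives
\begin{equation}\label{chain}
R(x,j)\le R(x,j(y))\,R(y,j)
\end{equation}
if $x\le y$ and $j(y)\le j$, and also if $x\ge y$ and $j(y)\ge j$. Set
\[ d(x,y)=\max\{R(x,j(y)),R(y,j(x))\}\le1. \]
By \eqref{chain}, $d(x,z)\le d(x,y)d(y,z)$ for $x\le y\le z$.

Let $x_1=t$, and let $x_{i+1}$ be the first point of $G_t$ after $x_i$ with $d(x_i,x_{i+1})<1/2$, for as long as one exists. These points are the left ends of blocks $C_1,C_2,\ldots$ that partition $G_t$. Let $y_i$ be the last point of $C_i$, and let $z_i$ maximise $a_w$ on $C_i$.

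Since $d(x_i,y_i)\ge1/2$, inequality \eqref{chain} shows that one of the two indices $j=j(x_i)$, $j=j(y_i)$ satisfies $R(x,j)\ge1/2$ for all $x\in C_i$. For this index, $w_j/h(x,j)\le2a_w(z_i)$ on $C_i$. Hence $\Psi(w,t)\le2\sum_ia_w(z_i)$. Choose a parity class $E$ of indices with $\sum_{i\in E}a_w(z_i)\ge\Psi(w,t)/4$.

We have $d(z_i,z_{i+2})\le d(x_{i+1},x_{i+2})<1/2$. Fix $j$, and split $E$ according to whether $j(z_i)\le j$ or $j(z_i)>j$. By \eqref{chain}, within each part $R(z_i,j)$ is at least halved at every step away from the dividing point. Therefore $\sum_{i\in E}R(z_i,j)\le4$. This says that the measure with mass $a_w(z_i)/4$ at $z_i$, for $i\in E$, is a packing.
\end{proof}

For $x\in[0,n]$ let $\xi^x$ be a uniformly random permutation of a vector in $[0,1]^n$ that has sum $x$ and at most one non-integer coordinate. For this family, $Z^{(k)}$ has law $h(x,\cdot)$.

\begin{proof}[Proof of Theorem \ref{main}]
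Take a partition and indices $j_C$ attaining $\Psi(w,t)$, and let
\[ g(x)=\sum_C\frac{h(x,j_C)}{\min_{y\in C}h(y,j_C)}. \]
Then $g\ge1$ on $G_t$, and $\E[g(Z)]=\Psi(w,t)$ by \eqref{sample}. Lemma \ref{transfer} gives (i). For Bernoulli variables $Z=S$, and Markov's inequality suffices.

Let $\nu$ be the packing of Lemma \ref{packing}. Its mass is at most $\sum_jw_j=1$. For (ii), use $\xi^x$ with probability $\varepsilon\nu(x)$ for each $x\in G_t$, and the original family with the remaining probability. For (iii), use $\xi^x$ with probability $\nu(x)$ for each $x\in G_t$, and in addition $\xi^j$ with probability $w_j-\sum_x\nu(x)h(x,j)$ for each $j=0,\ldots,n$.
\end{proof}

\section{The local condition -- Proof of Theorem \ref{local}}

Put $N=n-k$ and let $s=\lfloor(N+1)p\rfloor$, which is a mode of $B_N$. For integers $x$ we have
\begin{equation}\label{bayes}
b_n(x)h(x,j)=b_k(j)b_N(x-j).
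\end{equation}
Condition \eqref{cond} implies $\PP[Z^{(k)}=j]\le Lb_k(j)$ for all $j$. For exchangeable families the two statements are equivalent.

\begin{proof}[Proof of Theorem \ref{local}]
We begin with the lower bound. An atom of size $a(t)$ at $t$ is a packing for $b_k$. By \eqref{bayes}, so is the restriction of $b_n$ to $(t,n]$. Let $\nu$ be the one with the larger mass $m$. With probability $\min\{1,(L-1)m\}$ use $\xi^x$, where $x$ has law $\nu/m$. Otherwise use independent Bernoulli variables of mean $p$. This family is exchangeable and has $\PP[Z^{(k)}=j]\le Lb_k(j)$, which proves the lower bound.

For the upper bound let $r=\lfloor t\rfloor$. By \eqref{bayes}, $h(t,j)/b_k(j)$ is a fixed non-negative combination of $b_N(r-j)$ and $b_N(r+1-j)$. It is therefore non-decreasing on $j\le r-s$, so the minimum defining $a(t)$ is attained at an index with $j=k$ or $j\ge r-s$. For this index put
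\[ g(x)=\frac{h(x,j)}{h(t,j)}+\sum_{i>j}h(x,i). \]
If $x\ge t$ and $i\le j$, then $h(x,i)\le h(t,i)h(x,j)/h(t,j)$ by \eqref{tp}. Summing over $i\le j$ shows that $g(x)\ge1$. Lemma \ref{transfer} now yields
\[ M(t)\le2L\big(a(t)+\PP[B_k>j]\big). \]
The last probability is zero if $j=k$. Otherwise $j\ge r-s$, so $\PP[B_k>j]\,\PP[B_N\ge s]\le T(t)$. Moreover, by Theorem \ref{median},
\[ \tfrac12\le\PP[B_{N+1}\ge s]=\PP[B_N\ge s]+pb_N(s-1)\le2\PP[B_N\ge s]. \]
Thus $\PP[B_k>j]\le4T(t)$, as required.

In the asymptotic statement $L\to\infty$, so only the upper estimate remains. Let $j=\min\{k,t-s\}$, $f(i)=(i-j+1)_+$ and $g(x)=\sum_ih(x,i)f(i)$. For integers $x$ we have $g(x)=\E[f(W)]$, where $W=|I\cap[x]|$ and $I$ is a uniform $k$-set. Hence $g$ is non-decreasing. If $\epsilon_1,\epsilon_2$ indicate that $x+1,x+2$ lie in $I$, the second difference of $g$ equals
\[ \E\big[f(W+\epsilon_1+\epsilon_2)-f(W+\epsilon_1)-f(W+\epsilon_2)+f(W)\big]\ge0. \]
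So $g$ is convex, and Jensen's inequality gives $\E[g(S)]\le\E[g(Z)]$, as in \cite{PR}. By Markov's inequality, \eqref{sample} and \eqref{bayes},
\[ M(t)\le\frac{L\,\E[f(B_k)]}{g(t)}=\frac{Lb_n(t)}{\E[b_N(t-j-U)]}, \]
where $\PP[U=u]$ is proportional to $(u+1)b_k(j+u)$ for $u\ge0$.

If $j=k$, then $U=0$ and the bound is $La(t)$. Otherwise $t-j=s$ and $a(t)=b_n(t)/b_N(s)$. For $j\le i\le k$,
\[ \frac{b_k(i+1)}{b_k(i)}\le1-\frac{j+1-(k+1)p}{q(j+1)}\le1-\frac{t-np-1}{n}. \]
Thus $U$ is dominated in likelihood ratio by a sum of two independent geometric variables, and $\E[U]\le2n/(t-np-1)=o(\sqrt N)$. The hypothesis forces $N\to\infty$, so the local limit theorem gives $\E[b_N(s-U)]\sim b_N(s)$.
\end{proof}

\section{$k$-wise independence -- Proof of Theorem \ref{kwise}}

\subsection{Reduction to a single atom}

Call a law on $\{0,\ldots,n\}$ \emph{admissible} if its first $k$ moments are those of $B_n$. We have $\E\binom Zi=\sum_{|A|=i}\E[\prod_{l\in A}X_l]$. Hence, when $\gamma+\delta=1$, condition \eqref{cond} makes the law of $Z$ admissible, and the converse holds for exchangeable families. Let $\rho(x)$ be the largest atom that an admissible law can have at the integer $x$, and put $\rho(r+\theta)=\min\{\rho(r),\rho(r+1)/\theta\}$ for $0<\theta<1$.

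The next lemma is classical moment theory \cite{KN,Prekopa}. Its last assertion is a discrete Chebyshev--Markov--Stieltjes inequality. We include the short proof.

\begin{lemma}\label{cms}
Let $x\in\{0,\ldots,n\}$. There is a polynomial $P$ of degree $k$, non-negative on $\{0,\ldots,n\}$ and with $k$ distinct zeros in that set, such that $P(x)=1$ and $\E[P(B_n)]=\rho(x)$. An admissible law with atom $\rho(x)$ at $x$ is supported on $x$ and these zeros. Every admissible law $\mu$ satisfies $\mu([x,n])\le T(x)+\rho(x)$.
\end{lemma}

\begin{proof}
By linear programming duality, $\rho(x)$ is the minimum of $\E[P(B_n)]$ over polynomials of degree at most $k$ with $P\ge\one_{\{x\}}$ on $\{0,\ldots,n\}$. At an optimal vertex $k+1$ constraints are tight. Since $P\ne0$, they are $P(x)=1$ and $k$ zeros. Complementary slackness gives the statement on the support.

Let $R$ be the polynomial of degree at most $k$ that interpolates $\one_{[x,\infty)}$ at these $k+1$ nodes. We claim that $R\ge\one_{[x,\infty)}$ on $\{0,\ldots,n\}$. If $x$ is the first node, then $R=1$. Otherwise Rolle's theorem puts a zero of $R'$ in each of the $k-1$ gaps between nodes other than the gap ending at $x$, and $R'$ can have no further zeros. So $R-\one_{[x,\infty)}$ is positive just to the left and just to the right of $x$, and it changes sign exactly at the zeros of $P$. Away from $x$ it thus has the sign of $P$, which proves the claim.

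By reflection, the interpolant $\widetilde R$ of $\one_{(-\infty,x]}$ dominates that indicator on $\{0,\ldots,n\}$. Since $R+\widetilde R=1+P$,
\[ \mu([x,n])\le\E[R(B_n)]=1+\rho(x)-\E[\widetilde R(B_n)]\le T(x)+\rho(x).\qedhere \]
\end{proof}

\begin{lemma}\label{reduce}
If $\gamma+\delta=1$, then $\frac13(\rho(t)+T(t))\le M(t)\le2(\rho(t)+T(t))$. For integer $t$ the lower bound is achieved by Bernoulli variables.
\end{lemma}

\begin{proof}
Write $t=r+\theta$ with $r=\lfloor t\rfloor$. Apply Lemma \ref{transfer} to the function whose values at the integers are $\one_{[r,n]}$. If $\theta>0$, apply it also to $\one_{[r+1,n]}+(\theta^{-1}-1)\one_{\{r+1\}}$. By Lemma \ref{cms}, the two expectations are at most $T(t)+\rho(r)$ and $T(t)+\rho(r+1)/\theta$.

Independent Bernoulli variables give $M(t)\ge T(t)$. Let $\mu_x$ be an admissible law attaining $\rho(x)$. If $\theta=0$, the family $\xi^y$ with $y$ drawn from $\mu_t$ gives $M(t)\ge\rho(t)$. If $\theta>0$, start from $(\mu_r+\mu_{r+1})/2$ and move the masses $(1-\theta)\rho(t)/2$ at $r$ and $\theta\rho(t)/2$ at $r+1$ to the point $t$. For the corresponding mixture of the $\xi^y$, this move does not change the law of $Z$. Hence $M(t)\ge\rho(t)/2$.
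\end{proof}

\subsection{An estimate for Krawtchouk polynomials}

We use the inner product $\langle F,G\rangle=\E[F(B_n)G(B_n)]$ and the following standard facts \cite[Section 9.11]{KLS}. The polynomials $K_{n,0},\ldots,K_{n,n}$ are orthogonal, with $\|K_{n,j}\|^2=\binom nj(pq)^j$. Write $\phi_j=K_{n,j}/\|K_{n,j}\|$. In this basis, multiplication by the variable is tridiagonal, and its entry in position $(j-1,j)$ is
\[ \alpha_j=\sqrt{pq\,j(n+1-j)}. \]
We set $\alpha_j=0$ for $j\notin[n]$. The operator
\[ \mathcal NF(y)=\big(qy+p(n-y)\big)F(y)-qyF(y-1)-p(n-y)F(y+1) \]
satisfies $\mathcal N\phi_j=j\phi_j$. In the orthonormal basis $e_y=\one_{\{y\}}/\sqrt{b_n(y)}$ it is tridiagonal, with diagonal entries $qy+p(n-y)$ and entry $-\alpha_y$ in position $(y-1,y)$.

The idea of comparing $V(y)V(y-1)$ with a square comes from \cite{PYY}, where the comparison is made point by point. We make it in $L^2$.

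\begin{lemma}\label{shift}
Let $1\le m\le n\min\{p,q\}$, $\Delta=(n+1)q-m$ and $\eta=\Delta/(4nq)$. If $V$ has degree at most $m$ and $U(y)=V(y-1)$, then $\langle U,V\rangle\ge\eta\|V\|^2$.
\end{lemma}

\begin{proof}
Expand $U=\sum_{j\le m}c_jK_{n+1,j}$. With $K_{n,-1}=0$, the generating function gives
\begin{align*}
K_{n+1,j}(y)&=K_{n,j}(y)-pK_{n,j-1}(y),\\
K_{n+1,j}(y+1)&=K_{n,j}(y)+qK_{n,j-1}(y).
\end{align*}
Hence $qU+pV=\sum c_jK_{n,j}$ and $V-U=\sum c_jK_{n,j-1}$. By orthogonality,
\[ \|V-U\|\le d\,\|qU+pV\|,\qquad\text{where } d^2=\frac{m}{pq(n+1-m)}. \]
The assumption on $m$ gives $pd<1$ and $qd<1$. Assume $V\ne0$ and write $U=zV+W$ with $W\perp V$. Then
\[ (1-z)^2\|V\|^2+\|W\|^2\le d^2(p+qz)^2\|V\|^2+q^2d^2\|W\|^2, \]
so $|1-z|\le pd+|z|$. This excludes $z\le0$, and therefore
\[ z\ge\frac{1-pd}{2}\ge\frac{1-p^2d^2}{4}=\frac{\Delta}{4q(n+1-m)}\ge\eta.\qedhere \]
\end{proof}

The factor $\eta$ is small when $m$ is close to $nq$. The next lemma shows that this causes no loss.

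\begin{lemma}\label{key}
Let $1\le m\le n\min\{p,q\}$, let $x\in[np,n]$ be an integer, and let $V\ne0$ and $U$ be as in Lemma \ref{shift}. Put $Q=b_n(x)U(x)V(x)/\langle U,V\rangle$. Then
\[ \min\{1,Q\}\le47^4\,\Pi_{n,m}(x). \]
\end{lemma}

\begin{proof}
Put $\ell=n-x\le nq$, $\beta=qx+p\ell$, $\omega=\sqrt{nq(\ell+1)}$ and $\Pi=\Pi_{n,m}(x)$. Let $v_j=\langle e_x,\phi_j\rangle=\sqrt{b_n(x)}\,\phi_j(x)$, and let $J$ be a random variable with $\PP[J=j]=v_j^2$. Then $\Pi=\PP[J\le m]$.

\emph{Step 1: a bound on $Q/\Pi$.} Let $\kappa(y)=(\sum_{j\le m}\phi_j(y)^2)^{1/2}$. This is the norm of evaluation at $y$ on polynomials of degree at most $m$. Lemma \ref{shift} gives $Q\le b_n(x)\kappa(x)\kappa(x-1)/\eta$. It also gives $\|F(\cdot+1)\|\le\|F\|/\eta$ for every such polynomial $F$, whence $\kappa(x+1)\le\kappa(x)/\eta$. Apply the triangle inequality to the identities
\[ qx\,\phi_j(x-1)=(\beta-j)\phi_j(x)-p\ell\,\phi_j(x+1),\qquad j\le m. \]
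Since $\Pi=b_n(x)\kappa(x)^2$, we obtain
\begin{equation}\label{ratio}
\frac Q\Pi\le\frac1{\eta qx}\Big(\E\big[(\beta-J)^2\,\big|\,J\le m\big]^{1/2}+\frac{p\ell}{\eta}\Big).
\end{equation}
Suppose $p\le1/3$. Then $\eta\ge1/8$ and $p\ell\le qx$, and both $\beta$ and $m$ lie in $[0,2qx]$. So \eqref{ratio} gives $Q\le80\Pi$. From now on let $p>1/3$.

\emph{Step 2: the number $Y=\E[(m-J)^2\mid J\le m]^{1/2}$ is at most $2\omega$.} Assume $Y>0$. Let $\chi_j=(m-j)_+$ and $F=\sum_j\chi_jv_j\phi_j$, so that $\|F\|^2=Y^2\Pi$. Let $H$ be multiplication by $n-y$, with matrix $(H_{ij})$ in the basis $(\phi_j)$. Since $He_x=\ell e_x$, the usual localisation identity gives
\[ \langle F,HF\rangle-\ell\|F\|^2=-\frac12\sum_{i,j}H_{ij}v_iv_j(\chi_i-\chi_j)^2=\sum_{j=1}^m\alpha_jv_{j-1}v_j\le nq\,\Pi. \]
Here we used $\alpha_j\le nq$ for $j\le m$. Thus $z=\langle F,HF\rangle/\|F\|^2$, which lies in $[0,n]$, satisfies $z\le\ell+nq/Y^2$.

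Next use the formula for $\mathcal N$, the relation $p(n-y)b_n(y)=q(y+1)b_n(y+1)$, and the Cauchy--Schwarz inequality. They give
\begin{align*}
nq-\frac{\langle F,\mathcal NF\rangle}{\|F\|^2}&\le(q-p)z+2\sqrt{pq\,z(n-z)}\\
&\le2\sqrt{qz}\,\big(\sqrt{qz}+\sqrt{p(n-z)}\big)\le2\sqrt{nqz}.
\end{align*}
As $m\le nq$, the left side is at least $\sum\chi_j^3v_j^2/\sum\chi_j^2v_j^2$, which is at least $Y$ by Jensen's inequality. Hence $Y^2\le4nq\ell+4(nq)^2/Y^2$. Whether or not $Y^2\le2nq$, it follows that $Y^2\le4nq\ell+2nq\le4\omega^2$.

\emph{Step 3: the case $\Delta\ge\omega/20$.} We have $\beta-m=nq-m+(p-q)\ell$ and $\ell\le\omega$, so $|\beta-m|\le\Delta+\omega$. Also $\eta qx\ge\Delta/12$ and $p\ell/\eta\le4\omega^2/\Delta$. By \eqref{ratio} and Step 2,
\[ \frac Q\Pi\le12\Big(1+\frac{3\omega}{\Delta}+\frac{4\omega^2}{\Delta^2}\Big)<20000. \]

\emph{Step 4: the case $\Delta<\omega/20$.} We show that $\Pi\ge47^{-4}$. The moments of $W=\beta-J$ are $\langle e_x,(\beta-\mathcal N)^ie_x\rangle$. The tridiagonal form of $\mathcal N$ gives
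\begin{gather*}
\E[W]=0,\qquad\sigma^2:=\E[W^2]=\alpha_x^2+\alpha_{x+1}^2=pq(n+2x\ell),\qquad|\E[W^3]|\le\sigma^2,\\
\E[W^4]=\sigma^4+(q-p)^2\sigma^2+\alpha_x^2\alpha_{x-1}^2+\alpha_{x+1}^2\alpha_{x+2}^2.
\end{gather*}
We have $\sigma^2\ge npq\ge1/2$, and consecutive values of $\alpha_j^2$ differ by at most $npq$. Therefore $\E[W^4]\le5\sigma^4$.

From $\sigma^2\ge npq(1+2p\ell)$ we get $\sigma^2\ge\frac29\omega^2$ and $\sigma^2\ge2p^2\ell^2$. Consequently $\beta-m\le\Delta+p\ell\le0.82\sigma$. Since also $1/2\le0.82\sigma$, the number $\tau=\max\{0,\beta-m-1\}$ satisfies $\tau+1/2\le0.82\sigma$. Hence
\[ \E\big[(W-\tau)(W+\sigma)^2\big]\ge2\sigma^2\big(\sigma-\tau-\tfrac12\big)\ge\sigma^3/3. \]
The integrand is at most $|W+\sigma|^3\one_{\{W>\tau\}}$, and $W>\tau$ implies $J\le m$. As $\E[(W+\sigma)^4]^{1/4}\le2.5\sigma$, H\"older's inequality gives $1/3\le2.5^3\,\Pi^{1/4}$. So $\Pi\ge47^{-4}$.
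\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{kwise}]
By Lemma \ref{reduce}, it is enough to prove that
\[ 47^{-4}\lambda(x)\le\rho(x)\le\lambda(x) \]
for integers $x\in[0,n]$. Write $(y)_s=y(y-1)\cdots(y-s+1)$, and note that
\begin{equation}\label{tilt}
(y)_s(n-y)_u\,b_n(y)=(n)_{s+u}\,p^sq^u\,b_{n-s-u}(y-s).
\end{equation}
Let $s,u,m$ be as in the definition of $\lambda(x)$, and let $F$ have degree at most $m$. The polynomial $P(y)=(y)_s(n-y)_uF(y-s)^2$ has degree at most $k$ and is non-negative on $\{0,\ldots,n\}$. Hence $\rho(x)P(x)\le\E[P(B_n)]$. Optimising over $F$ with the help of \eqref{tilt} gives $\rho(x)\le b_n(x)/\Pi_{n-s-u,m}(x-s)$. This proves the upper bound; for $s=u=0$ it is the argument of \cite{BGP}.

For the lower bound take $P$ from Lemma \ref{cms}, and an admissible law $\mu$ with $\mu(x)=\rho(x)$. Let $\{0,\ldots,s-1\}$ and $\{n-u+1,\ldots,n\}$ be the maximal, possibly empty, runs of zeros of $P$ at the two ends. Then $s\le x\le n-u$. Every other maximal run has even length, because the zeros are simple and $P$ is positive at the two neighbouring integers. So, up to a positive constant,
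\[ P(y)=(y)_s(n-y)_u\,V(y-s)V(y-s-1),\qquad\deg V=m,\quad s+u+2m=k. \]
Put $n'=n-s-u$ and $x'=x-s$. By \eqref{tilt},
\[ Q:=\frac{b_n(x)}{\rho(x)}=\frac{b_{n'}(x')V(x')V(x'-1)}{\E[V(B_{n'})V(B_{n'}-1)]}. \]
We have $Q\le1$ because $b_n$ is admissible. It remains to show that $Q\le47^4\,\Pi_{n',m}(x')$. If $m=0$ then $Q=\Pi_{n',0}(x')$, so let $m\ge1$.

Let $\mu'$ be the law on $\{0,\ldots,n'\}$ with $\mu'(y-s)$ proportional to $(y)_s(n-y)_u\,\mu(y)$. By \eqref{tilt}, its first $2m$ moments are those of $B_{n'}$. By the maximality of the two runs, $\mu'(0)=0$ unless $x'=0$, and $\mu'(n')=0$ unless $x'=n'$. These properties, and the values of $Q$ and $\Pi_{n',m}(x')$, are preserved if we reflect $y\mapsto n'-y$, exchange $p$ with $q$, and replace $V(y)$ by $V(n'-1-y)$. So we may assume $x'\ge n'p>0$, and then $\mu'(0)=0$.

We claim that $m\le n'p$. The generating function gives $K_{n',m}(1)/K_{n',m}(0)=1-m/(n'p)$. If $m>n'p$, then $K_{n',m}(y)=(y-\zeta)R(y)$ for some $\zeta\in(0,1)$ and some $R$ of degree $m-1$. Orthogonality and the matching of moments lead to the contradiction
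\[ 0=\sum_y\mu'(y)(y-\zeta)R(y)^2\ge(1-\zeta)\,\E[R(B_{n'})^2]>0. \]
The same argument at the other end shows that $m\le n'q$ unless $x'=n'$.

If $m\le n'q$, Lemma \ref{key} finishes the proof. Otherwise $x'=n'$ and $m>n'q$. In that case $\Pi_{n',m}(n')=\PP[B_{n'}\ge n'-m]\ge1/2$ by Theorem \ref{median}, while $Q\le1$.
\end{proof}

\section{Some examples}\label{examples}

We close by justifying the comments that follow Theorem \ref{main}.

First, let $n$ be even, $X_i=1/2$ for all $i$, $k=n$ and $t=n/2$. Then $\PP[S\ge t]=1$, whereas $\Psi(w,t)=\PP[Z\ge n/2]\to1/2$. So the constant $2$ in part (i) cannot be lowered.

Second, let $n\ge4$ be even, $t=n/2+1$ and $\epsilon=2^{-n/2}$. Let all the variables equal $1$ with probability $\epsilon$, and let them form $\xi^{n/2}$ otherwise. Take any $k\ge n/2+2$. For an integer $x$ with $t\le x<n$, the index $j=\min\{x,k-1\}$ has $h(x,j)>0$ and $w_j=0$. The partition into singletons thus gives $\Psi(w,t)\le w_k=\epsilon$, which is the true tail. In contrast, every non-negative increasing convex $f$ with $f(t)=1$ satisfies
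\[ \E[f(Z)]\ge f(n/2)+\big(1-f(n/2)\big)\frac{\epsilon n}{2}\ge\frac{\epsilon n}{2}, \]
so Theorem \ref{PRone} loses a factor $n/2$. With products of any order $i<t$, the bound of Theorem \ref{LLthm} is at least $(1-\epsilon)(t-i)/t\ge1/(n+2)$.

Finally, let $k=2$, $w=(\frac14,\frac12,\frac14)$ and $t=n$, so that $\Psi(w,t)=1/4$. If $Z^{(2)}$ has exactly the law $w$, then $Z$ has mean $n/2$ and variance $n/4$. Chebyshev's inequality gives $\PP[S\ge n]\le\PP[Z=n]\le1/n$. So the relative error in part (ii) cannot be removed, and the case $\gamma+\delta=1$ does require a separate formula.

\end{document}
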